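# HOW SMALL CAN AN INTERSECTION OF RANDOM HALF CUBES BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the intersection of $M=\lfloor\alpha N\rfloor$ independent random half cubes of $\{-1,1\}^N$. Talagrand showed that, for some $\theta>0$ and small $\alpha$, the measure of $H$ is at least $\theta^{\alpha N}$ outside an event of probability $\exp(-\alpha N/L)$. We find the exponent of the lower tail for every $\theta<1/2$, to leading order when first $N\to\infty$ and then $\alpha\to0$. In this limit, the probability that $H$ is nonempty but has measure at most $\theta^M$ is $\exp(-(1+o(1))J(\theta)N)$, for an explicit function $J$. Our estimates allow $\theta$ to be exponentially small in $1/\alpha$, and this yields a sharp theorem of Helly type. In the same limit, the probability that $H$ is empty although any $k=k(\alpha)$ of the half cubes meet is $2^{-(1+o(1))N/\alpha}$.

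## 1. Introduction.

Let $\lambda_N$ be the uniform probability on $Q_N=\{-1,1\}^N$. Each $\xi\in Q_N$ defines a half cube
$$H(\xi)=\{x\in Q_N;\ \xi\cdot x\ge0\}.$$
We fix $0<\alpha<1$, set $M=\lfloor\alpha N\rfloor$, and choose $\xi^1,\dots,\xi^M$ independently and uniformly in $Q_N$. The random set
$$H_M=\bigcap_{j\le M}H(\xi^j)$$
is the set of solutions of the Ising perceptron. Kim and Roche [K-R] proved that it is typically nonempty when $\alpha$ is small, and typically empty when $\alpha$ is close to $1$. Talagrand obtained exponential versions of both facts. For the first one, his result reads as follows.

**Theorem A.** [T1, Theorem 1.3]. *For suitable constants $\alpha_0,\theta,L>0$, all $\alpha<\alpha_0$ and all large $N$,*
$$P(\lambda_N(H_M)<\theta^{\alpha N})\le\exp(-\alpha N/L).\tag{1.1}$$

Much has since been learned about the typical behavior of this model and of its Gaussian version. The typical exponential size of $H_M$ is known for small $\alpha$ [T2], [B-N-S-X]. Emptiness has a sharp threshold [X], [N-S]. Ding and Sun [D-S] and Huang [H] located the threshold at the value $0.833\ldots$ predicted in [K-M], under numerical conditions for which a computer-assisted verification is given in the preprint [Sh]. To our knowledge, however, the published bounds on the probability in (1.1) all involve an unspecified exponent, and no matching lower bound has been given. Our purpose is to identify this exponent at small density.

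One cause of failure has to be set apart. When $N$ is odd, the event $\xi^2=-\xi^1$ has probability $2^{-N}$ and makes $H_M$ empty, however small $\alpha$ and $\theta$ may be. We therefore write $H_S=\bigcap_{j\in S}H(\xi^j)$ for $S\subset\{1,\dots,M\}$, and introduce the event
$$\Omega_k=\{H_S\neq\emptyset\text{ whenever }\operatorname{card}S\le k\}.$$
It contains the event $\{H_M\ne\emptyset\}$.

The exponent is best described parametrically. Let $Z$ be standard normal. For $t>0$ set
$$R=E(Z\mid Z\ge t),\qquad u=R-t,\qquad s=u/R,\qquad\theta=P(Z\ge t)\,e^{tR/2}.\tag{1.2}$$
For all real $t$ one has $R'=uR>0$ and $\operatorname{Var}(Z\mid Z\ge t)=1-uR$. Hence, for $t>0$, the numbers $uR,tu,u,s$ belong to $(0,1)$. Also $(\log\theta)'=-R(1-tu)/2<0$, and $tu\to1$ as $t\to\infty$. It follows that $\theta$ decreases from $1/2$ to $0$, and we may define
$$J(\theta)=I(s),\qquad\text{where } I(s)=\tfrac12(s-1-\log s).\tag{1.3}$$
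Differentiation gives $dJ/d\log\theta=-t/(uR^2)$, which is bounded. Thus $J$ is positive, decreasing, and Lipschitz as a function of $\log\theta$. As $t\to\infty$ we have $s\sim t^{-2}$ and $\theta\sim\sqrt{e/2\pi}/t$, so that
$$J(\theta)=\log(1/\theta)-\tfrac12\log2\pi+o(1)\qquad(\theta\to0).\tag{1.4}$$

**Theorem 1.1.** *Given $\varepsilon>0$ and $0<\theta_0<1/2$, there is $\alpha_0>0$ such that the following holds. If $\alpha\le\alpha_0$ and $2^{-1/\alpha}\le\theta\le\theta_0$, there is an integer $k$ such that, for large $N$,*
$$P(\{\lambda_N(H_M)\le\theta^M\}\cap\Omega_k)\le\exp(-(1-\varepsilon)J(\theta)N).\tag{1.5}$$

The value $\theta=2^{-1/\alpha}$ corresponds to a single point of $Q_N$, so the range of $\theta$ extends all the way to emptiness. The function $J$ cannot be improved.

**Theorem 1.2.** *For all $0<\alpha<1$, $0<\theta<1/2$ and $k\ge1$,*
$$P(\{\lambda_N(H_M)\le\theta^M\}\cap\Omega_k)\ge\exp(-J(\theta)N-o(N)).\tag{1.6}$$

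In the three corollaries, $0<\varepsilon<1$ and $0<\theta_0<1/2$ are given, $\alpha\le\alpha_0(\varepsilon,\theta_0)$ is fixed, and $N$ is large.

**Corollary 1.3.** *There is $k=k(\alpha,\varepsilon)$ such that*
$$2^{-(1+\varepsilon)N/\alpha}\le P(\{H_M=\emptyset\}\cap\Omega_k)\le2^{-(1-\varepsilon)N/\alpha}.$$
*The lower bound holds for every fixed $k$.*

**Corollary 1.4.** *If $2^{-(1-\varepsilon)/\alpha}\le\theta\le\theta_0$, then*
$$\exp(-J(\theta)N-o(N))\le P(0<\lambda_N(H_M)\le\theta^M)\le\exp(-(1-\varepsilon)J(\theta)N).$$

**Corollary 1.5.** *If $2^{-1/\alpha}\le\theta\le\theta_0$ and $J_*=\min(J(\theta),\log2)$, then*
$$P(\lambda_N(H_M)\le\theta^M)\le\exp(-(1-\varepsilon)J_*N).$$
*If $N$ is odd, or if $J(\theta)\le\log2$, this probability is at least $\exp(-J_*N-o(N))$.*

Corollary 1.5 is the direct sharpening of (1.1). Corollaries 1.3 and 1.4 concern events that can be far rarer than $2^{-N}$. Such events are out of reach of the argument of [T1], which discards an event of probability up to $\exp(-N/32)$ at each intersection.

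We look for solutions around a center $m\in[-1,1]^N$ that depends on all the $\xi^j$. Informally, the proof rests on two facts.

**Principle A.** After setting aside boundedly many indices, one can solve $\xi^j\cdot m=\sqrt N$ with $|m|^2\le M/s$, except with probability about $\exp(-I(s)N)$.

**Principle B.** Around every center with small coordinates there are many approximate solutions, except with probability smaller than any exponential.

Principle B uses a large number of nearly orthogonal replicas to improve concentration. This idea is due to Subag [Su]; see also [C-P-S], and [H-S] for its use in large deviations. The second moment method around a center appears for the perceptron in [D-S] and [B-N-S-X].

Sections 2 and 3 establish Principles A and B. In Section 4 we turn approximate solutions into exact ones and prove Theorem 1.1. Section 5 contains the proofs of Theorem 1.2 and of the corollaries. We do not determine the exact exponent at a fixed $\alpha$, and we make no attempt to compute $\alpha_0$ or $k$.

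Throughout, $L$ denotes a universal constant and $K$ a number independent of $N$; both may change from line to line. We write $|\cdot|$ for the Euclidean norm, $y_-=\max(-y,0)$, and $\mathbf 1=(1,\dots,1)$. The matrix with rows $\xi^j$ is denoted by $A$. We use the standard bound on its operator norm,
$$P(\|A\|>B\sqrt N)\le\exp(-B^2N/L)\qquad(B\ge L).\tag{1.7}$$

## 2. Finding a center.

A set $S$ of rows divides $\{1,\dots,N\}$ into at most $2^{\operatorname{card}S}$ *classes*, according to the *pattern* $(\xi_i^j)_{j\in S}$ of column $i$. Let $F_S\subset\mathbb R^N$ be the space of vectors that are constant on each class. Here is Principle A.

**Proposition 2.1.** *Given $\gamma>0$, there is $\alpha_1>0$ such that the following holds. If $\alpha\le\alpha_1$ and $0<s<1$, there are $k,B,\delta>0$ such that, for large $N$, outside an event of probability at most*
$$\exp\big(-((1-\gamma)I(s)-\gamma)N\big),$$
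*we have $\|A\|\le B\sqrt N$, and there is a set $S$ of at most $k$ rows with these two properties.*

(2.1) *There is $m\perp F_S$ with $|m|^2\le M/s$, $\|m\|_\infty\le\alpha^{1/4}/\sqrt s$, and $\xi^j\cdot m=\sqrt N$ for all $j\notin S$.*

(2.2) *For each $b=(b_j)_{j\notin S}$ with $|b|\le\delta N$, there is $z\perp F_S$ with $\|z\|_\infty\le1$ and $\xi^j\cdot z=b_j$ for all $j\notin S$.*

By duality, this amounts to bounding $A^Tv$ from below. As is customary for smallest singular values [L-P-R-T], we treat flat and sparse vectors $v$ separately.

We take $B=L/\sqrt s\ge1$, with $L$ so large that (1.7) is at most $e^{-N/s}\le e^{-I(s)N}$. We set $\tau=\alpha\sqrt s$, $q=\lceil\sqrt\alpha N\rceil$ and
$$D=\{z\in\mathbb R^N;\ |z|\le1,\ \|z\|_\infty\le q^{-1/2}\},\qquad\|y\|_*=\sup_{z\in D}z\cdot y.$$
Clearly $\|y\|_1/\sqrt N\le\|y\|_*\le|y|$. Moreover,

(2.3) *after deletion of its $q$ largest coordinates in absolute value, $y$ has Euclidean norm at most $\|y\|_*$.*

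Indeed, let $\tilde y$ be $y$ truncated at its $q$-th largest absolute value. If $\tilde y\ne0$, then $\tilde y/|\tilde y|\in D$, and so $\|y\|_*\ge y\cdot\tilde y/|\tilde y|\ge|\tilde y|$.

**Lemma 2.2.** *Fix $k$, and let $\alpha\le1/4$. For large $N$, the probability that $\|A\|\le B\sqrt N$ and that*
$$\|A^Tv-f\|_*\le(1+\alpha)\sqrt{sN}\tag{2.4}$$
*for some $S$ with $\operatorname{card}S\le k$, some $f\in F_S$, and some unit vector $v$ vanishing on $S$ with $\|v\|_\infty\le\tau$, is at most*
$$\exp\Big(N\big(-I(s)+L\sqrt\alpha\,\log\tfrac1{\alpha s}\big)\Big).$$

**Proof.** Let $c^1,\dots,c^N$ be the columns of $A$. Write $f_i=g(c^i)$, where $g$ depends only on the coordinates in $S$. Apply (2.3) to (2.4), and then make three changes. Truncate $g$ to $[-\sqrt M,\sqrt M]$, which can only decrease each $|v\cdot c^i-g(c^i)|$. Round its values to multiples of $\tau$. Finally, replace $v$ by a point of a $\tau/B$-net of the set of admissible vectors. We obtain a set $T$ of $N-q$ columns with
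$$\sum_{i\in T}(v\cdot c^i-g(c^i))^2\le(1+3\alpha)^2sN.\tag{2.5}$$
The number of choices for $(S,g,v,T)$ is at most $N^K(L/\alpha s)^M\binom Nq$.

Fix one choice, and set $\beta=(1-s)/s$. For every real $g$, the function $y\mapsto e^{-\beta(y-g)^2/2}$ has total variation $2$ and standard Gaussian mean at most $\sqrt s$. Conditioning on the coordinates in $S$ and using the Berry–Esseen theorem, we get
$$E\exp\big(-\tfrac\beta2(v\cdot c^i-g(c^i))^2\big)\le\sqrt s+L\tau=(1+L\alpha)\sqrt s.$$
The columns are independent. By Markov's inequality, (2.5) has probability at most
$$e^{(1-s)N/2+L\alpha N}s^{(N-q)/2}=e^{-I(s)N+L\alpha N}s^{-q/2}.$$
We sum over the choices. □

For sparse vectors we use an entropy increment, in the spirit of the pinning lemmas of [Mo] and [R-T].

**Lemma 2.3.** *Given $\ell$ and $C>0$, there is $k$ such that, for large $N$, with probability at least $1-e^{-CN}$ there is a set $S$ of at most $k$ rows with the following property. If a unit vector $v$ vanishes on $S$ and has at most $\ell$ nonzero coordinates, then*
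$$\forall f\in F_S,\qquad\|A^Tv-f\|_*\ge\sqrt N/32.$$

**Proof.** Let $\nu_S$ be the empirical law of the patterns on $S$, and $h(S)$ its relative entropy with respect to the uniform law. There are at most $(N+1)^{2^{\operatorname{card}S}}$ possible empirical laws, and one of relative entropy $h$ occurs with probability at most $e^{-Nh}$. Set $k=\ell\lceil2^9(C+1)\rceil$. With probability at least $1-e^{-CN}$, we then have $h(S)\le C+1$ whenever $\operatorname{card}S\le k$.

Start from $S=\emptyset$. As long as possible, adjoin at most $\ell$ rows so as to increase $h$ by more than $2^{-9}$. This process stops at a set with $\operatorname{card}S\le k$.

Let $T$ be the support of $v$. The relative entropy of $\nu_{S\cup T}$ with respect to the product of $\nu_S$ and the uniform law on $\{-1,1\}^T$ equals $h(S\cup T)-h(S)\le2^{-9}$. By Pinsker's inequality, these two laws are within $1/32$ in total variation.

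For uniform signs $c$, the Paley–Zygmund inequality gives $P(|v\cdot c|\ge1/2)\ge3/16$. By symmetry, $P(|v\cdot c-g|\ge1/2)\ge3/32$ for every real $g$. Hence at least $N/16$ coordinates of $A^Tv-f$ have absolute value at least $1/2$. We conclude using $\|y\|_*\ge\|y\|_1/\sqrt N$. □

**Proof of Proposition 2.1.** Set $\sigma=1/(256B)$ and $\ell=\lceil(\tau\sigma)^{-2}\rceil$. We use (1.7), Lemma 2.3 with $C=I(s)$, and Lemma 2.2 with $k+\ell$ in place of $k$. Since $\log(1/s)\le2I(s)+1$, the exceptional events have the required total probability once $\alpha\le\alpha_1(\gamma)$. We work outside them, with the set $S$ of Lemma 2.3.

Consider the compact convex set
$$\mathcal C=\{(\xi^j\cdot z)_{j\notin S};\ z\in D\cap F_S^\perp\}.$$
By the Hahn–Banach theorem, its support function is $\sqrt N\,d(v)$, where $v$ vanishes on $S$ and
$$d(v)=N^{-1/2}\min_{f\in F_S}\|A^Tv-f\|_*.$$
This is a seminorm, and $d(v)\le B|v|$.

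Let $|v|=1$. Write $v=v'+v''$, where $v'$ retains the coordinates of absolute value larger than $\tau\sigma$. There are at most $\ell$ of them. If $|v''|\le\sigma$, Lemma 2.3 gives
$$d(v)\ge|v'|/32-B\sigma\ge1/100.$$
If $|v''|>\sigma$, we apply Lemma 2.2 to $v''/|v''|$ and $S'=S\cup\operatorname{supp}v'$. Since $A^Tv'\in F_{S'}$ and $F_S\subset F_{S'}$, we get
$$d(v)\ge(1+\alpha)\sqrt s\,|v''|.$$
Now $v\cdot\mathbf 1\le\sqrt\ell+\sqrt M|v''|$. So in both cases, for large $N$,
$$d(v)\ge\sqrt{s/M}\;v\cdot\mathbf 1\qquad\text{and}\qquad d(v)\ge\sigma\sqrt s.$$
Thus $\mathcal C$ contains the point $\sqrt{sN/M}\,\mathbf 1$ and the centered ball of radius $\sigma\sqrt{sN}$. Multiplying the corresponding points of $D\cap F_S^\perp$ by $\sqrt{M/s}$ and by $\sqrt q$ respectively gives (2.1) and (2.2), with $\delta=\sigma\sqrt s\,\alpha^{1/4}$. □

## 3. Counting approximate solutions around a center.

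In this section $\theta,t,R,u$ are related by (1.2), and
$$p=\theta e^{uR/2},\qquad a=2\alpha^{1/4}.$$
To a partition of $\{1,\dots,N\}$ we associate the orthogonal projection $\Pi$ onto the vectors that are constant on its classes. Principle B takes the following form. The essential point is that $C$ is arbitrary while $\alpha$ stays fixed.

**Proposition 3.1.** *Given $0<\gamma<1$, there is $\alpha_2>0$ such that the following holds. Let $\alpha\le\alpha_2$ and $2^{-(1-\gamma)/\alpha}\le\theta<1/2$, and fix $\eta,C,k>0$. For large $N$, with probability at least $1-e^{-CN}$, for every $m$ with $\|m\|_\infty\le a$ and every partition into at most $2^k$ classes, the set*
$$G=\Big\{x\in Q_N;\ \big|(A(x-m)+u\sqrt N\,\mathbf 1)_-\big|\le\eta N,\ \ |\Pi(x-m)|\le\eta\sqrt N\Big\}$$
*satisfies*
$$\lambda_N(G)\ge p^M\exp\big(-(\tfrac12+a^2)|m|^2-\eta N\big).\tag{3.1}$$

It suffices to prove this for one pair $(m,\Pi)$ at a time, uniformly, and for all $\eta$ and $C$. Indeed, by (1.7) we may assume $\|A\|\le B\sqrt N$ with $B=B(C)\ge1$. Round the coordinates of $m$ towards $0$ to multiples of $\eta/B$. This does not increase $|m|$, and it changes $Am$ by at most $\eta N$ and $\Pi m$ by at most $\eta\sqrt N$. Only $e^{KN}$ pairs remain, and a union bound applies after increasing $C$. It also suffices to obtain the conclusion with $L\eta$ in place of $\eta$.

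We therefore fix $m$, $\Pi$ and $\eta\le1$. All estimates below are uniform in $m$ and $\Pi$.

Let $\mu$ be the product probability on $Q_N$ with mean $m$. Its relative entropy with respect to $\lambda_N$ is at most $\sum_i(m_i^2/2+m_i^4)$. Let $X$ be the set of $x$ such that
$$|x-m|\le(1+\eta)\sqrt N,\quad|\Pi(x-m)|\le\eta\sqrt N,\quad\log\frac{\mu(x)}{\lambda_N(x)}\le(\tfrac12+a^2)|m|^2+\eta N.\tag{3.2}$$
Chebyshev's inequality and the bound $\int|\Pi(x-m)|^2d\mu\le2^k$ show that $\mu(X)\ge1/2$ for large $N$. Let $\nu$ be $\mu$ conditioned on $X$.

Set $\hat x=(x-m)/|x-m|$. For small $\alpha$ we have $\|\hat x\|_\infty\le2/\sqrt N$. Given a number $n$ of replicas, let
$$\mathcal T=\{(x^1,\dots,x^n)\in X^n;\ |\hat x^\ell\cdot\hat x^{\ell'}|\le1/n\text{ for }\ell\ne\ell'\}.$$
On $\mathcal T$, for all real numbers $g_\ell$,
$$\Big|\sum_\ell g_\ell\hat x^\ell\Big|^2\le2\sum_\ell g_\ell^2.\tag{3.3}$$
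With $\kappa=6/\eta^2$, we define
$$U(y)=Ry+\kappa(y+u)_-^2,\qquad F=\frac1n\log\int_{\mathcal T}\exp\Big(-\sum_{j\le M}\sum_{\ell\le n}U(\xi^j\cdot\hat x^\ell)\Big)d\nu^{\otimes n}.$$
Observe that $e^{-U}\ge w$, where
$$w(y)=e^{-Ry}1_{\{y\ge-u\}}\le e.$$

**Lemma 3.2.** *We have $Ew(Z)=p$. If $Z,Z'$ are jointly normal, standard, and have correlation $\rho$, then*
$$Ew(Z)w(Z')\le p^2\,\Gamma(\rho),\qquad\Gamma(\rho)=\min\big((1-\rho^2)^{-1/2},\,e/\theta\big).$$

**Proof.** Completing the square gives $Ew(Z)=e^{R^2/2}P(Z\ge t)=p$. It also shows that the law with density $w/p$ with respect to the standard Gaussian law is that of $Z-R$ given $Z\ge t$. This law is centered. Its exponential tilts are translates of truncated standard normal laws, so they have variance at most $1$. Therefore
$$Ew(Z)e^{hZ}\le p\,e^{h^2/2}\qquad(h\in\mathbb R).\tag{3.4}$$
For $|\rho|<1$, the density of $(Z,Z')$ with respect to an independent pair is
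$$\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{y'^2}2-\frac{(y'-\rho y)^2}{2(1-\rho^2)}\Big)\le\frac1{\sqrt{1-\rho^2}}\exp\Big(\rho yy'-\frac{\rho^2y^2}2\Big).$$
Integrating in $y'$ with (3.4) gives the first bound. The second follows from $w\le e$ and $p\ge\theta$. □

**Lemma 3.3.** *If $\alpha\le\alpha_2(\gamma)$, then for each fixed $n$ the set $\mathcal T$ is nonempty for large $N$, and*
$$P(F\ge M\log p-o(N))\ge e^{-o(N)}.$$

**Proof.** Write $\rho=\hat x\cdot\hat x'$. We first show that, for some $c>0$ independent of $N$,
$$\iint\Gamma(\rho)^M\,d\nu\,d\nu\le L,\qquad\iint_{|\rho|>1/n}\Gamma(\rho)^M\,d\nu\,d\nu\le Le^{-cN}.\tag{3.5}$$
Since $\nu\le2\mu$, we may replace $\nu$ by $\mu$.

We have $|\hat x-x/\sqrt N|\le2a$, so $|\rho|>r$ implies $|x\cdot x'|\ge(r-4a)N$. Choose $r=r(\gamma)<1$ close to $1$, and then $\alpha$ small. For each $x$ there are then at most $2\cdot2^{\gamma N/4}$ such points $x'$. Each has $\mu$-measure at most $((1+a)/2)^N\le2^{-(1-\gamma/8)N}$. The hypothesis on $\theta$ gives $(e/\theta)^M\le2^{(1-7\gamma/8)N}$. So the region $|\rho|>r$ contributes at most $2\cdot2^{-\gamma N/2}$.

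When $|\rho|\le r$ and $\alpha\le(1-r^2)/16$, we have $\Gamma(\rho)^M\le e^{N\rho^2/32}$. Under $\mu\otimes\mu$, the variables $(x_i-m_i)(x_i'-m_i)$ are independent, centered, and bounded by $(1+a)^2$, while $|x-m|\ge(1-a)\sqrt N$. For small $a$, Hoeffding's lemma thus gives $\iint e^{N\rho^2/16}d\mu\,d\mu\le\sqrt2$. This proves (3.5).

Now set
$$\mathcal W(x)=\prod_{j\le M}w(\xi^j\cdot\hat x),\qquad Y=\int\mathcal W\,d\nu,\qquad Y'=\iint_{|\rho|>1/n}\mathcal W(x)\mathcal W(x')\,d\nu\,d\nu.$$
The function $w$ is bounded and has a single discontinuity, and $\|\hat x\|_\infty\le2/\sqrt N$. The central limit theorem and Lemma 3.2 give
$$Ew(\xi\cdot\hat x)=p+o(1),\qquad Ew(\xi\cdot\hat x)w(\xi\cdot\hat x')\le(1+o(1))p^2\Gamma(\rho).$$
These estimates are uniform in $x,x'$, as one sees by passing to subsequences along which $\rho$ converges. By (3.5),
$$EY=p^Me^{o(N)},\qquad EY^2\le p^{2M}e^{o(N)},\qquad EY'\le p^{2M}e^{-cN+o(N)}.$$
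The Paley–Zygmund and Markov inequalities show that, with probability at least $e^{-o(N)}$, both $Y\ge EY/2$ and $Y'\le(EY)^2/(4n^2)$. On this event,
$$e^{nF}\ge Y^n-\tbinom n2Y'Y^{n-2}\ge Y^n/2.\qquad\square$$

The next lemma says that, when $n$ is large, the effect of one row on $F$ is almost deterministic.

**Lemma 3.4.** *Given $b>0$, the following holds for $n\ge n_0(b,U)$ and then for large $N$. For a probability $\pi$ on $\mathcal T$, set*
$$\Delta(\xi)=\frac1n\log\int\exp\Big(-\sum_{\ell\le n}U(\xi\cdot\hat x^\ell)\Big)d\pi.$$
*If $\xi,\xi'$ are independent and uniform on $Q_N$, then for every $\pi$,*
$$E\exp(b|\Delta(\xi)-\Delta(\xi')|)\le2.$$

**Proof.** In this proof $K$ depends only on $b$ and $U$. Adding a constant to $U$, we may assume that $0\le U(y)\le K(1+y^2)$. Since $U'$ is $2\kappa$-Lipschitz, we then have $U'^2\le4\kappa U$. For $\xi\in\mathbb R^N$, set
$$W=\frac1n\sum_\ell U(\xi\cdot\hat x^\ell),\qquad V(\xi)=1+\int\frac1n\sum_\ell(\xi\cdot\hat x^\ell)^2d\pi.$$
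By Jensen's inequality, $EV^2\le L$ and $0\le-\Delta\le\int W\,d\pi\le KV$.

We first bound an exponential moment. Let $g_\ell$ be independent standard normal variables, and let $0<h\le1/8$. By (3.3),
$$E\exp\Big(h\sum_\ell(\xi\cdot\hat x^\ell)^2\Big)=E\exp\Big(\sqrt{2h}\;\xi\cdot\sum_\ell g_\ell\hat x^\ell\Big)\le E\exp\Big(2h\sum_\ell g_\ell^2\Big)\le e^{4hn}.$$
We take $h=K/n$ and use Jensen's inequality again. For large $n$ this gives
$$Ee^{2b|\Delta|}\le K.\tag{3.6}$$

Next we bound the variance. Let $\langle\cdot\rangle$ denote the average for the probability proportional to $e^{-nW}\pi$. Its density is a decreasing function of $W$, so $\langle W\rangle\le\int W\,d\pi\le KV$. By (3.3), $|\nabla W|^2\le KW/n$. Therefore
$$|\nabla\Delta|^2=|\langle\nabla W\rangle|^2\le KV/n.$$
We also have $(\partial_iW)^2\le KW/N$ and $|\partial_i^2W|\le K/N$. Thus, except at finitely many points of any line in direction $i$,
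$$|\partial_i^2\Delta|\le\langle|\partial_i^2W|\rangle+n\langle(\partial_iW)^2\rangle\le KnV/N.$$
Moving one coordinate within $[-1,1]$ multiplies $V$ by at most $L$. So reversing the sign of $\xi_i$ changes $\Delta$ by at most $2|\partial_i\Delta(\xi)|+KnV(\xi)/N$. The Efron–Stein inequality yields
$$\operatorname{Var}\Delta\le K/n+Kn^2/N.\tag{3.7}$$

Finally, the inequality $e^y\le1+ye^y$, Cauchy–Schwarz and (3.6) give
$$Ee^{b|\Delta(\xi)-\Delta(\xi')|}\le1+K\sqrt{\operatorname{Var}\Delta}.$$
We conclude by (3.7). □

**Proof of Proposition 3.1.** Take $b=(C+2)/\eta$, and $B$ such that (1.7) is at most $e^{-(C+1)N}$. Fix $n\ge n_0(b,U)$ with $RB\sqrt{2/n}\le\eta$.

Let $F^{(j)}$ be the value of $F$ when $\xi^j$ is replaced by an independent copy $\xi'$. Given the other rows, $F-F^{(j)}$ is of the form $\Delta(\xi^j)-\Delta(\xi')$. The martingale differences of $F$ are
$$d_j=E(F-F^{(j)}\mid\xi^1,\dots,\xi^j).$$
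By Lemma 3.4 and Jensen's inequality, $E(e^{b|d_j|}\mid\xi^1,\dots,\xi^{j-1})\le2$. Hence $Ee^{b|F-EF|}\le2^M$, and
$$P(|F-EF|>\eta N)\le e^{-(C+1)N}.$$
Comparison with Lemma 3.3 shows that $EF\ge M\log p-2\eta N$ for large $N$. Thus, with probability at least $1-e^{-CN}$,
$$F\ge M\log p-3\eta N,\qquad\|A\|\le B\sqrt N.\tag{3.8}$$

Assume (3.8). By (3.3), on $\mathcal T$ the linear part of $U$ satisfies
$$R\Big|\sum_{j,\ell}\xi^j\cdot\hat x^\ell\Big|\le R\sqrt M\,\|A\|\sqrt{2n}\le n\eta N.$$
We remove this part and enlarge $\mathcal T$ to $X^n$. With $\mathcal E(x)=|(A\hat x+u\mathbf 1)_-|^2$, we get
$$\int e^{-\kappa\mathcal E}d\nu\ge p^Me^{-4\eta N}.$$
The right side is at least $2^{-N}e^{-4N}$, whereas the set $\{\mathcal E>\eta^2N\}$ contributes at most $e^{-6N}$. Consequently
$$\nu(\mathcal E\le\eta^2N)\ge\tfrac12p^Me^{-4\eta N}.$$
If $x\in X$ and $\mathcal E(x)\le\eta^2N$, the first condition in (3.2) and $u<1$ give $|(A(x-m)+u\sqrt N\,\mathbf 1)_-|\le3\eta N$. The second condition is the one required of $\Pi(x-m)$. The third converts our bound on $\nu$ into (3.1), with $L\eta$ in place of $\eta$. □

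## 4. Proof of Theorem 1.1.

We show that an approximate solution is close to an exact one. We first correct it inside $[-1,1]^N$, and then round. Rounding of fractional perceptron solutions by discrepancy methods is also used in [L-S-Z].

We need Spencer's theorem [Sp]: given $n\le N$ and at most $N$ vectors $v\in\{-1,0,1\}^n$, there is $\chi\in\{-1,1\}^n$ such that each of them satisfies
$$|v\cdot\chi|\le L\sqrt{n\log(2N/n)}\le L(nN)^{1/4}.\tag{4.1}$$
The first lemma combines this with the digit by digit rounding of [L-S-V].

**Lemma 4.1.** *Let $x\in Q_N$ and $y\in[-1,1]^N$ satisfy $\|y-x\|_1\le hN$. Given at most $N$ vectors $v\in\{-1,0,1\}^N$, there is $x'\in Q_N$ with $\|x'-x\|_1\le hN$ such that each of them satisfies*
$$|v\cdot(x'-y)|\le Lh^{1/4}\sqrt N+2.$$

**Proof.** Write $y_i=x_i(1-2d_i)$, where $d_i\in[0,1]$ and $\sum d_i\le hN/2$. Round the $d_i$ down to multiples of $2^{-r}$, where $2^r\ge N$. This changes each $v\cdot y$ by at most $2$.

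Suppose that the $d_i$ are multiples of $2^{-r}$, with $r\ge1$. At most $2^rhN$ of them are odd multiples. Add $\chi_i2^{-r}$ to these, with $\chi$ given by (4.1) for the vectors $(v_ix_i)$. Replacing $\chi$ by $-\chi$ if necessary, we do not increase $\sum d_i$. The $d_i$ are now multiples of $2^{-r+1}$ in $[0,1]$, and each $v\cdot y$ has changed by at most $L2^{-r}(2^rh)^{1/4}\sqrt N$. We iterate until $r=0$ and sum the errors. □

The rows in $S$ need separate treatment. For $j\in S$, the value of $\xi^j\cdot x$ is determined by the sums of $x$ over the classes of $S$, which we call its *class sums*.

**Lemma 4.2.** *There is $K_0=K_0(k)$ such that, if $\operatorname{card}S\le k$ and $H_S\ne\emptyset$, some point of $H_S$ has all its class sums in $[-K_0,K_0]$.*

**Proof.** Whether $H_S$ is empty depends only on the vector $\mathbf n=(n_c)$ counting the columns with each pattern $c$. Call $\mathbf n$ *solvable* when the corresponding system has a solution; the zero vector is solvable. Write $\mathbf n'\preceq\mathbf n$ when $\mathbf n-\mathbf n'$ has nonnegative even entries. In that case a solution for $\mathbf n'$ extends to one for $\mathbf n$ with the same class sums, by giving opposite signs to pairs of identical columns.

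By Dickson's lemma, a subset of $\mathbb N^d$ has finitely many minimal elements for the coordinatewise order. We apply it in each parity class, and find that there are finitely many $\preceq$-minimal solvable vectors. Let $K_0$ bound their entries, and extend a solution of a minimal solvable vector below $\mathbf n$. □

**Lemma 4.3.** *Given $k,B,\delta,c,\omega>0$, there is $\eta>0$ such that the following holds for large $N$. Assume that $\|A\|\le B\sqrt N$, that $\operatorname{card}S\le k$, that $H_S\ne\emptyset$, and that (2.2) holds. Let $\Pi$ be the orthogonal projection onto $F_S$. If $x\in Q_N$ satisfies*
$$\sum_{j\notin S}(\xi^j\cdot x-c\sqrt N)_-^2\le\eta^2N^2,\qquad|\Pi x|\le\eta\sqrt N,$$
*then $x$ differs from a point of $H_M$ in at most $\omega N$ coordinates.*

**Proof.** The absolute values of the class sums of $x$ add up to $\|\Pi x\|_1\le\eta N$. By replacing at most $\eta N$ coordinates with $0$, we obtain $\tilde x\perp F_S$. The numbers $b_j=(\xi^j\cdot\tilde x-c\sqrt N)_-$, $j\notin S$, satisfy
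$$|b|\le(\eta+B\sqrt\eta)N=h\delta N,$$
where the equality defines $h$. For small $\eta$ we have $h\le1$.

Let $z$ be given by (2.2) for $b/h$, and set $y=(\tilde x+hz)/(1+h)$. Then $y\in[-1,1]^N$, $y\perp F_S$, and
$$\forall j\notin S,\quad\xi^j\cdot y\ge c\sqrt N/2;\qquad\|y-x\|_1\le h'N,\quad\text{where }h'=\eta+2h.$$
Apply Lemma 4.1 to the rows of $A$ and to the indicators of the classes. The resulting point $x'$ has class sums of absolute value at most $e_N=Lh'^{1/4}\sqrt N+2$.

By reversing at most $2^k(e_N+K_0)$ coordinates of $x'$, we make its class sums equal to those of the point of Lemma 4.2. The new point $x''$ belongs to $H_S$, and for $j\notin S$,
$$\xi^j\cdot x''\ge c\sqrt N/2-e_N-2^{k+1}(e_N+K_0).$$
Since $h'\to0$ as $\eta\to0$, this is nonnegative for small $\eta$ and large $N$, and $x''$ then differs from $x$ in at most $\omega N$ coordinates. □

**Proof of Theorem 1.1.** Let $0<\gamma<1$ be small, depending only on $\varepsilon$ and $\theta_0$, and set
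$$\theta_1=\theta^{1-\gamma}e^{8\gamma}.$$
Then $2^{-(1-\gamma)/\alpha}\le\theta_1<1/2$. Let $t,R,u,s,p$ be the parameters associated with $\theta_1$. Take $\alpha_0\le\min(\alpha_1(\gamma),\alpha_2(\gamma))$ so small that $a^2\le\gamma$ whenever $\alpha\le\alpha_0$.

Proposition 2.1 provides $k,B,\delta$. Choose $\omega>0$ such that, for large $N$, a Hamming ball of radius $\omega N$ has at most $e^{\gamma M/2}$ points. Choose $\eta\le\gamma\alpha/4$ as in Lemma 4.3, with $c=\gamma u$. Finally use Proposition 3.1 with $C=J(\theta_1)$. The conclusions of both propositions hold outside an event of probability at most
$$2\exp\big(-((1-\gamma)J(\theta_1)-\gamma)N\big).\tag{4.2}$$

Assume that they hold and that $\Omega_k$ occurs. Let $m$ be $(1+\gamma)u$ times the vector in (2.1). Since $u^2/s=uR<1$,
$$|m|^2\le(1+\gamma)^2uRM,\qquad\|m\|_\infty\le a.$$
Consider the set $G$ of Proposition 3.1 for this $m$ and for the classes of $S$. We have $\Pi m=0$ and, for $j\notin S$,
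$$\xi^j\cdot(x-m)+u\sqrt N=\xi^j\cdot x-c\sqrt N.$$
So Lemma 4.3 applies to every point of $G$, and
$$\lambda_N(H_M)\ge e^{-\gamma M/2}\lambda_N(G)\ge p^M\exp\big(-(\tfrac12+\gamma)(1+\gamma)^2uRM-\gamma M\big).$$
Since $p=\theta_1e^{uR/2}$ and $(\tfrac12+\gamma)(1+\gamma)^2\le\tfrac12+6\gamma$, we obtain
$$\lambda_N(H_M)\ge(\theta_1e^{-7\gamma})^M>\theta^M.$$

Thus (4.2) bounds the probability in (1.5). The Lipschitz property of $J$ gives
$$J(\theta_1)\ge J(\theta)-L\gamma(1+\log(1/\theta)).$$
By (1.4), the ratio $(1+\log(1/\theta))/J(\theta)$ is bounded on $(0,\theta_0]$. Hence (1.5) holds if $\gamma$ was chosen small enough. □

## 5. Proof of Theorem 1.2 and of the corollaries.

We make $H_M$ small by reducing the variance of the column sums of $A$ by the factor $s$. Fix $\theta'<\theta$, and let $t,R,u,s$ be associated with $\theta'$. Set $\beta=t/u=(1-s)/s$ and
$$g_i=\frac1{\sqrt M}\sum_j\xi_i^j,\qquad h_j=\frac1{\sqrt N}\sum_i\xi_i^j,\qquad z_M=Ee^{-\beta g_1^2/2}.$$
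By the central limit theorem, $z_M\to\sqrt s$. Let $P'$ be the probability with density $z_M^{-N}\exp(-\frac\beta2\sum_ig_i^2)$ with respect to $P$, and let $E'$ be its expectation. Under $P'$ the columns are independent, identically distributed and symmetric.

**Lemma 5.1.** *We have $E'\lambda_N(H_M)\le\theta'^Me^{o(N)}$.*

**Proof.** By symmetry of the columns, $E'\lambda_N(H_M)=P'(\forall j,\ h_j\ge0)$. Set
$$c=u\sqrt{M/N},\qquad\varphi(y)=e^{-\beta(y-c)^2/2},\qquad\psi(y)=e^{-ty}1_{\{y\ge0\}}.$$
Since $\beta c\sum_ig_i=t\sum_jh_j$ and $N\beta c^2=tuM$, we have
$$E'\lambda_N(H_M)=z_M^{-N}e^{tuM/2}\,E\prod_i\varphi(g_i)\prod_j\psi(h_j).\tag{5.1}$$

Fix $\zeta>0$. Replace $\varphi$ by $\varphi+\zeta$. Replace $\psi$ by a bounded majorant $\tilde\psi\ge\zeta$ with three bounded derivatives, such that $E\tilde\psi(Z)\le E\psi(Z)+2\zeta$.

We now use Lindeberg's method. As a function $\Phi$ of a single entry of $A$, the new product has only two nonconstant factors, and $\sup|\Phi'''|\le KN^{-3/2}\inf\Phi$. Replacing that entry by a standard normal variable therefore changes the expectation by a factor $1+O(N^{-3/2})$. Replacing all entries costs a factor $e^{O(\sqrt N)}$.

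For Gaussian entries, the average $\bar g$ of the $g_i$ is a function of $(h_j)$, and $(g_i-\bar g)_{i\le N}$ is independent of $(h_j)$. The covariance matrix of $(g_i-\bar g)_{i<N}$ is at most the identity and has determinant $1/N$. Its density is thus at most $\sqrt N$ times the standard Gaussian density. Since $E\varphi(Z+y)\le\sqrt s$ for all $y$, the Gaussian expectation is at most
$$\sqrt N\,(1+\zeta)(\sqrt s+\zeta)^{N-1}(E\psi(Z)+2\zeta)^M.$$
Finally, $e^{tu/2}E\psi(Z)=e^{tR/2}P(Z\ge t)=\theta'$. We substitute in (5.1), and let $N\to\infty$ and then $\zeta\to0$. □

**Proof of Theorem 1.2.** Lemma 5.1 and Markov's inequality give $P'(\lambda_N(H_M)\le\theta^M)\to1$.

Under $P$, the variable $g_1$ is asymptotically independent of any $k$ given entries of the first column. So under $P'$ the law of these entries tends to the uniform law. By Hoeffding's inequality, with $P'$-probability tending to $1$, every pattern on every set $S$ of $k$ rows occurs at least $2^{-k-1}N$ times. In that case $H_S\ne\emptyset$: take $x=1$ on the class with pattern $(1,\dots,1)$, and make the other class sums $0$ or $1$. Hence $P'(\Omega_k)\to1$.

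Moreover $E'g_1^2\to s$, and $E'g_1^4$ is bounded. With $P'$-probability tending to $1$ we thus have $\sum_ig_i^2\ge sN-o(N)$, and then
$$\frac{dP}{dP'}\ge\exp\big(\tfrac N2(\log s+1-s)-o(N)\big)=\exp(-J(\theta')N-o(N)).$$
Intersecting the three events gives (1.6) with $J(\theta')$ in place of $J(\theta)$. We let $\theta'$ increase to $\theta$. □

**Proof of Corollary 1.3.** For the upper bound, use Theorem 1.1 with $\theta=2^{-1/\alpha}$ and $\varepsilon/2$. For the lower bound, use Theorem 1.2 with $\theta=2^{-1-1/\alpha}$, for which $\theta^M<2^{-N}$ when $N$ is large. In both cases (1.4) gives $|J(\theta)-(\log2)/\alpha|\le L$. □

**Proof of Corollary 1.4.** The upper bound follows from Theorem 1.1, because $H_M\ne\emptyset$ implies $\Omega_k$. For the lower bound, Corollary 1.3 provides $k$ such that
$$P(\{H_M=\emptyset\}\cap\Omega_k)\le2^{-(1-\varepsilon/2)N/\alpha}.$$
We subtract this from (1.6). For small $\alpha$ the subtracted term is negligible, since $J(\theta)\le(1-\varepsilon)(\log2)/\alpha+L$. □

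**Proof of Corollary 1.5.** The lower bounds come from Theorem 1.2 and, for odd $N$, from the event $\xi^2=-\xi^1$. For the upper bound, by Theorem 1.1 with $\varepsilon/2$, it suffices to show that
$$P(\Omega_k^c)\le N^K2^{-N}.\tag{5.2}$$

Suppose that $\operatorname{card}S=k$ and $H_S=\emptyset$. With the notation of the proof of Lemma 4.2, call a pattern $c$ *frequent* if $n_c\ge K_0$.

Suppose that the frequent patterns span $\mathbb R^S$. Then some integer combination of them has all coordinates at least $N$. Adding even numbers of columns with frequent patterns therefore produces a solvable vector. A minimal solvable vector below this one has entries at most $K_0$, so it also lies below $\mathbf n$. This contradicts $H_S=\emptyset$.

The frequent patterns thus lie in a hyperplane, and there are at most $2^{k-1}$ of them. So all but at most $2^kK_0$ columns have their pattern in a set of uniform measure at most $1/2$. Summing over this set, over the exceptional columns and over $S$ gives (5.2). □
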